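# Learning Minor Closed Graph Classes with Two Greedy Passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the exact learning of minor closed classes of graphs. Shawe-Taylor, Domingo, Bodlaender and Abello proved that the obstruction set of such a class can be found in polynomial time from membership and equivalence queries. A simpler proof is given here, in which one pass of contractions and one pass of deletions turn each counterexample into a new obstruction.

## 1 Introduction

The problem treated in this note is to identify an unknown minor closed class of graphs by questioning a Teacher. Familiar classes of this kind are the forests, the planar graphs and the graphs of treewidth at most a given constant. Each is determined by its obstructions, the minimal graphs outside it, and Robertson and Seymour [6] showed that these are always finite in number.

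Shawe-Taylor, Domingo, Bodlaender and Abello [7, Theorem 6] proved that the obstructions can be learned in polynomial time, one from each counterexample. Their algorithm searches the one-step minors of a counterexample for a smaller one, and restarts the search after every success. Its correctness is proved by an induction which carries an antichain through the inner and outer loops. As written, it may spend quadratically many membership queries on a counterexample. A closing remark lowers this to a linear number, on the ground that a failed deletion need not be retried. The remark leaves to the reader the treatment of contractions, which merge the vertices and edges already tried.

The proof given here avoids that interaction by making all the contractions before any deletion. The restarting search becomes two passes over fixed lists, so the linear bound is just the length of the lists. The antichain induction is replaced by two subgraph inclusions, which show that each one-step minor of the resulting graph is a minor of a graph the Teacher has already accepted.

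The ingredients have a long history. The outer loop, and the observation that the conjecture remains a subset of the obstruction set, are taken from [7]. They parallel Angluin's algorithm for monotone DNF formulae [1], which builds on that of Valiant [8]. Fellows and Langston [4] also grow a list of obstructions as errors come to light. Finding a minimal set by trying to discard each element once is folklore; see, for instance, the introduction of [2]. The order of the two passes is suggested by the textbook fact that every minor is a subgraph of a contraction. The learning theorem appears again in Domingo and Shawe-Taylor [3], along with a negative result for equivalence queries alone. Our comparisons are with the proof printed in [7].

Section 2 fixes the notation and the protocol. Section 3 contains the whole proof, and Section 4 comments on the method and the bounds.

## 2 Definitions and Known Results

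Graphs are finite and simple, and the graph with no vertices is allowed. The *size* of a graph $G$ with $n$ vertices and $m$ edges is $|G|=n+2m$. This counts the vertices and the pairs in the symmetric edge relation, which is how graphs are presented in [7]. We write $H\subseteq G$ when $H$ is a subgraph of $G$, and $F+e$ for $F\cup\{e\}$.

For a vertex or edge $x$, the graph $G-x$ results from deleting $x$, a vertex taking its incident edges with it. If $x$ is not in $G$, then $G-x=G$. For an edge $f$, the contraction $G/f$ results from identifying the ends of $f$ and discarding the loop and any repeated edges. The *one-step minors* of $G$ are the graphs $G-x$ and $G/f$ with $x$ and $f$ in $G$. A graph $H$ is a *minor* of $G$, written $H\preceq G$, if it is reached from $G$, up to isomorphism, by zero or more such steps. Every step decreases the size.

For a set $F$ of edges of $G$, let $G/F$ be the result of contracting them all. Its vertices are the components of the spanning subgraph with edge set $F$, and two distinct components are adjacent when an edge of $G$ joins them. Adding an edge $e$ to $F$ changes nothing if the ends of $e$ lie in one component. Otherwise it contracts the edge of $G/F$ between the two components that $e$ joins. In particular,

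$$G/F\preceq G/F'\preceq G\qquad\text{whenever }F'\subseteq F. \tag{1}$$

A class $\mathcal G$ is *minor closed* if it contains all minors of its members. An *obstruction* of such a class is a graph outside $\mathcal G$ whose one-step minors, and hence all of whose proper minors, lie in $\mathcal G$. The set of obstructions, taken up to isomorphism, is denoted $\mathrm{ob}(\mathcal G)$. A graph lies outside $\mathcal G$ exactly when it has an obstruction as a minor.

**Theorem 1** [6] *A minor closed class of graphs has only finitely many obstructions.*

This theorem, which is also quoted in [7], serves only to ensure that the target has a finite description. The argument below uses no outside result for any class whose obstruction set is finite.

A *conjecture* is a finite set $S$ of graphs, none a minor of another. It represents the class of graphs having no minor in $S$. The Learner may put two kinds of question about the target class $\mathcal G$.

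- A **membership** query, written `Member(G)`, asks whether $G\in\mathcal G$.
- An **equivalence** query asks whether a conjecture $S$ represents $\mathcal G$. If it does not, the Teacher supplies a *counterexample*, which may be any graph lying in just one of the two classes.

## 3 Learning minor closed classes in two passes

We state Theorem 6 of [7] with its bounds made explicit. As in the proof given there, membership queries are counted for each counterexample, and a last equivalence query confirms the answer.

**Theorem 2** *There is an algorithm which constructs $\mathrm{ob}(\mathcal G)$ for every minor closed class $\mathcal G$ and every Teacher. If $\mathcal G$ has $k$ obstructions, the algorithm makes $k$ equivalence queries that return counterexamples and one that succeeds. After a counterexample $G$ it makes at most $|G|$ membership queries, each on a graph of size at most $|G|$. Its running time is polynomial in $k$ and the size $s$ of the largest counterexample.*

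**Proof:** The Learner runs the following algorithm. Each `For` loop may take its list in any order.

```
S := {};
While the equivalence query on S returns a counterexample G Do Begin
  F := {};
  For each edge e of G Do                 /* first pass: contract */
    If Not Member( G/(F+e) ) Then F := F+e;
  H := G/F;
  For each vertex or edge x of G/F Do     /* second pass: delete  */
    If Not Member( H-x ) Then H := H-x;
  S := S+H;
End;
Return( S );
```

Consider a round that begins with $S\subseteq\mathrm{ob}(\mathcal G)$, as the first one does. Then $S$ is a valid conjecture, and it classifies every member of $\mathcal G$ correctly. The counterexample $G$ therefore lies outside $\mathcal G$ and has no minor in $S$.

Let $F$ and $H$ denote the values at the end of the round. Since $H\subseteq G/F\preceq G$, the graph $H$ is not isomorphic to an earlier member of $S$. Also $H\notin\mathcal G$, because the passes start from $G$ and move only to graphs outside $\mathcal G$. We check that both kinds of one-step minor of $H$ lie in $\mathcal G$.

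- Let $x$ be a vertex or edge of $H$, and let $H'\supseteq H$ be the graph held when the second pass tried $x$. Since $x$ survived,
$$H-x\ \subseteq\ H'-x\ \in\ \mathcal G .$$

- Let $f$ be an edge of $H$. Its ends are two distinct components, joined by some edge $e$ of $G$, so $e\notin F$. Let $F'\subseteq F$ be the set held when the first pass tried $e$. By $H\subseteq G/F$, by (1), and because $e$ was not added,
$$H/f\ \subseteq\ (G/F)/f\ =\ G/(F+e)\ \preceq\ G/(F'+e)\ \in\ \mathcal G .$$

Hence $H$ is a new obstruction, and the round ends with $S\subseteq\mathrm{ob}(\mathcal G)$. Any obstruction missing from $S$ has no minor in $S$ and so is misclassified. The equivalence query thus succeeds exactly when $S=\mathrm{ob}(\mathcal G)$, which is after $k$ rounds.

For the complexity, suppose $G$ has $n$ vertices and $m$ edges. The first pass makes $m$ queries and the second at most $n+m$, a total of at most $|G|$. Each queried graph is a minor of $G$, so it has size at most $|G|$. It is built in polynomial time, by finding components or by making one deletion. Each conjecture has total size at most $ks$, and the time bound follows. ∎

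**Corollary 3** *The minor closed classes of graphs, represented by their obstruction sets, are properly learnable in polynomial time from membership and equivalence queries.*

**Proof:** Apply Theorem 2, noting that $k$ is at most the length of the target's representation. ∎

The Learner never tests two graphs for isomorphism or for the minor relation. Once its output is fixed, the minor test of Robertson and Seymour [5] decides membership of an $n$-vertex graph in $\mathcal G$ in $O(n^3)$ time.

## 4 Conclusions

The proof shows that an obstruction can be found by two successive greedy choices: a maximal set of edges to contract, and then a minimal subgraph. The second choice cannot create a new opportunity for the first, since contracting an edge preserves the subgraph relation. The argument of [7] was already elementary. What has been removed is its restarting search, its antichain induction and the separate refinement needed for the linear bound.

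One may ask whether $s$ could bound the number of membership queries in the whole run, rather than in each round. The following adversary argument, which is not needed for Theorem 2, explains why the count is taken by rounds. It shows that any deterministic Learner receiving at most one counterexample per obstruction can be forced to make $k/2$ membership queries while all the counterexamples it has seen have size $O(\log k)$.

Let $T_1,\dots,T_k$ be the trees on $n\ge2$ vertices, up to isomorphism. By Cayley's formula $k\ge n^{n-2}/n!$, which is exponential in $n$. Write $T_i(t)$ for $T_i$ with $t$ isolated vertices added, so that $T_i(t)\preceq T_j(u)$ exactly when $i=j$ and $t\le u$. Every choice of $t_1,\dots,t_k\in\{0,1,2,3\}$ gives a class with the $k$ obstructions $T_i(t_i)$, and this class contains $T_i(t)$ exactly when $t<t_i$. The Teacher keeps an interval $I_i$ of possible values for each $t_i$, initially all four. While some interval has more than one value, it answers as follows.

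- If a queried graph has a minor $T_i(t)$ with $t\in I_i$, the Teacher chooses one such pair, sets $I_i=\{t\}$ and answers "no". Otherwise it answers "yes".
- Given a conjecture, it chooses an interval $I_i$ with two or four values, and lets $t$ be the largest value in the lower half. It returns $T_i(t)$ and keeps the half of $I_i$ for which the conjecture misclassifies this graph.

All answers are consistent with all remaining choices, and the counterexamples have size at most $3n+1$. The Learner cannot finish until $\sum_i\log_2|I_i|$ has fallen from $2k$ to $0$. Its at most $k$ counterexamples lower this sum by one each, and a membership query lowers it by at most two. At least $k/2$ membership queries are therefore needed.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2 (1988) 319–342.

[2] A. Björklund, P. Kaski and Ł. Kowalik. Fast witness extraction using a decision oracle. *Proceedings of ESA 2014*, Lecture Notes in Computer Science 8737 (2014) 149–160. arXiv:1508.03572.

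[3] C. Domingo and J. Shawe-Taylor. The complexity of learning minor closed graph classes. *Proceedings of Algorithmic Learning Theory* (1995). doi:10.1007/3-540-60454-5_43.

[4] M.R. Fellows and M.A. Langston. On search, decision, and the efficiency of polynomial-time algorithms. *J. Comput. System Sci.*, 49 (1994) 769–779.

[5] N. Robertson and P.D. Seymour. Graph minors. XIII. The disjoint paths problem. *J. Comb. Theory Series B*, 63 (1995) 65–110.

[6] N. Robertson and P.D. Seymour. Graph minors. XX. Wagner's conjecture. *J. Comb. Theory Series B*, 92 (2004) 325–357.

[7] J. Shawe-Taylor, C. Domingo, H. Bodlaender and J. Abello. Learning minor closed graph classes with membership and equivalence queries. *NeuroCOLT Technical Report* NC-TR-94-014 (1995).

[8] L.G. Valiant. A theory of the learnable. *Communications of the ACM*, 27 (1984) 1134–1142.
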